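# On Exact Prediction Intervals in High Dimensional Sparse Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a low dimensional Gaussian linear model, the textbook prediction interval covers with probability exactly $1-\alpha$, given the design and the new covariate. This paper determines what remains of that property when there are more covariates than observations and the coefficient vector is $s$-sparse. With a known noise level and a sparse eigenvalue condition, we construct randomized prediction and confidence intervals whose coverage is exact at every sparse parameter. For every new covariate outside the row space of the design, their length is optimal up to a logarithmic factor, and up to a constant for the worst design. Exactness is expensive: it multiplies the oracle prediction length by a factor of order at least $\sqrt s$, whatever the sample size. For Gaussian designs we also find the optimal length, with its sharp constant, when a polynomially small coverage error is allowed. In particular, no interval of asymptotically oracle length has coverage error polynomially smaller than $s^2/n$.

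**Keyword:** Prediction, Similar test, Coverage accuracy, Sparse linear model, Nonconvex penalty, Plurisubharmonic function

## 1 Introduction

Inference after regularization is by now well developed. De-biasing gives asymptotically normal estimators of single coefficients (Zhang and Zhang, 2014; van de Geer et al., 2014; Javanmard and Montanari, 2014). Chao, Ning and Liu (2015) sought the high dimensional counterpart of the textbook prediction interval. They calibrated a penalized estimator towards a new covariate $\mathbf x^*$ and obtained a normal approximation conditional on the design. For intervals with coverage *at least* $1-\alpha$, optimal lengths and testing rates were studied by Cai and Guo (2017), Cai et al. (2021) and Xie and Huang (2026).

The textbook interval has a stronger property: its conditional coverage *equals* $1-\alpha$ at every parameter. The intervals above have a bias term, which is either neglected or bounded. One may hope that a better calibration or a bootstrap would remove it. We ask whether this is possible, and what each gain in coverage accuracy costs in length.

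There are three contributions. Let $n$, $d$ and $s$ denote the sample size, dimension and sparsity, and let $\sigma$ be the noise level.

1. **Exact intervals exist when $d\gg n$.** Under a sparse eigenvalue condition, we construct them for the future response and for its mean, at any $\mathbf x^*$.
2. **Their optimal length is determined.** For the worst design, it has order $\sigma\sqrt{s\log(ed/s)}$ for prediction at a covariate with bounded entries, and $\sigma\sqrt{s\log(ed/s)/n}$ for one coefficient. The same lower bounds without the logarithm hold for each design, unless the target is estimable in the classical sense.
3. **Accuracy is bought in steps.** For Gaussian designs, a coverage error of $(s/\sqrt n)^a$ requires asymptotic length $L_{\lfloor a\rfloor}\sigma$, for noninteger $a$. The constant $L_r$ solves a one dimensional moment problem. It is the oracle constant for $r\le1$, is strictly larger for $r\ge2$, and grows like $\sqrt r$.

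Other exact methods answer different questions. Conformal intervals (Vovk et al., 2005) average over the new covariate, and selective intervals (Lee et al., 2016) cover a parameter of the selected model. The bootstrap is first order valid for the de-biased Lasso (Dezeure et al., 2017). It can be second order accurate when the nonzero coefficients are large (Chatterjee and Lahiri, 2013). Our results limit such refinements when no signal strength is assumed.

The closest earlier work is the theory of similar tests. Wijsman (1958) and Linnik (1968) built such tests from polynomials and holomorphic functions that vanish on the null hypothesis. We follow that principle, but need quantitative control over a union of $\binom ds$ subspaces. Our main new tool is that a scaled nonconvex penalized least squares criterion, extended to complex responses, is plurisubharmonic. We convert it into polynomials by Hörmander's $L^2$ method, as in Bombieri (1970) and Demailly (1992).

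The lower bounds exploit the smoothness of Gaussian expectations at a singular parameter. Related arguments appear in Ben-Haim and Eldar (2010), Hirano and Porter (2012) and Andrews (2012).

Section 2 treats exact coverage, and Section 3 treats approximate coverage. Section 4 considers sparse additive models, and Section 5 discusses limitations. Proofs are in the Appendix.

### 1.1 Notations

We write $\|v\|$ for the Euclidean norm and $\|v\|_0$ for the number of nonzero entries. The norm of the $s$ entries largest in modulus is $\|v\|_{(s)}$. For a matrix $\mathbf A$ with $d$ columns, $\mathbf A^H$ is its conjugate transpose and
$$V_k(\mathbf A)=\{\mathbf Av:v\in\mathbb C^d,\ \|v\|_0\le k\}.$$
The letters $Z$ and $\zeta$ denote standard real and standard complex Gaussian vectors, with $\mathbb E|\zeta_i|^2=1$. The Hermite polynomials are $H_j(t)=\mathbb E(t+iZ)^j$. For a homogeneous polynomial $q$ of degree $j$, put $\|q\|_*^2=\mathbb E|q(\zeta)|^2/j!$. This is the squared Hilbert–Schmidt norm of its symmetric coefficient tensor.

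We abbreviate plurisubharmonic to psh. Constants $c,C$ may change from line to line. They depend only on $\alpha$ and on the fixed constants in the assumptions.

## 2 Exact Intervals for Linear Models

Let $\mathbf X$ be a fixed $n\times d$ matrix, and suppose that
$$\mathbf Y=\mathbf X\beta+\sigma\varepsilon,\qquad \varepsilon\sim N(0,\mathbf I_n),\qquad \|\beta\|_0\le s\le d, \tag{2.1}$$
where $s$ and $\sigma$ are known. Given $\mathbf x^*\ne0$ and $\tau\ge0$, the target is
$$T=\mathbf x^{*T}\beta+\tau\varepsilon^*,$$
where $\varepsilon^*$ is an independent standard normal variable. Thus $\tau=\sigma$ gives the future response, and $\tau=0$ gives its mean.

A procedure returns a set $I\subset\mathbb R$, which may be randomized and may be empty. Its *inclusion function* is the jointly measurable function $\mathbb P(t\in I\mid\mathbf Y=y)$. Fix $0<\alpha<1/2$, and define
$$\operatorname{err}(I)=\sup_{\|\beta\|_0\le s}\big|\mathbb P_\beta(T\in I)-(1-\alpha)\big|,\qquad \operatorname{len}(I)=\sup_{\|\beta\|_0\le s}\mathbb E_\beta|I|,$$
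where $|I|$ is Lebesgue measure. We call $I$ *exact* if $\operatorname{err}(I)=0$.

**Assumption 2.1** (Sparse Eigenvalues). For a constant $\kappa>1$,
$$\kappa^{-1}\|v\|^2\le\|\mathbf Xv\|^2/n\le\kappa\|v\|^2\quad\text{whenever }\|v\|_0\le300\kappa^2s.$$

Lengths will be measured in the unit
$$\omega=\tau+\sigma\|\mathbf x^*\|_{(s)}/\sqrt n.$$
If $\mathbf x^*$ lies in the row space of $\mathbf X$, the textbook interval is available. When $d>n$, almost every $\mathbf x^*$ lies outside it, and the following bound applies.

**Theorem 2.2.** Suppose that Assumption 2.1 holds, $s\ge2$, and $\mathbf x^*$ is not in the row space of $\mathbf X$. Then every exact set satisfies $\mathbb E_0|I|\ge c\sqrt s\,\omega$.

*Proof.* This is shown in Appendix A.1. □

The reason is that a coverage function which is constant on all $s$-sparse parameters must be flat, in every direction, to an order proportional to $s$. Our main theorem shows that, up to a logarithm, there is no further obstruction.

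**Theorem 2.3.** Under Assumption 2.1, for every $\mathbf x^*\neq0$ and $\tau\ge0$ there is an exact randomized interval with
$$\operatorname{len}(I)\le C\sqrt{s\log(ed/s)}\;\omega.$$

*Proof.* The construction is in Appendix A.5. □

The logarithm cannot be removed under this assumption.

**Theorem 2.4.** There is $C_1=C_1(\kappa)$ with the following property. If $s\ge2$, $C_1s\log(ed/s)\le n<d$ and $\mathbf x^*\ne0$, then for some design satisfying Assumption 2.1 every exact set has
$$\mathbb E_0|I|\ge c\sqrt{s\log(ed/s)}\;\omega.$$

*Proof.* This is shown in Appendix A.2. □

Three cases illustrate these results.

- For prediction, exactness forces length at least $c\sigma\sqrt s$, even when $\beta$ can be estimated very accurately.
- For one coefficient, it forces length at least $c\sigma\sqrt{s/n}$. So if $s\to\infty$, no de-biasing scheme has an exactly normal pivot with expected standard error $O(\sigma/\sqrt n)$.
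- For the mean at $\mathbf x^*\in\{\pm1\}^d$, the exact interval has length $O(\sigma s\sqrt{\log(ed/s)/n})$. This is the order that Cai and Guo (2017) found for conservative intervals with dense loadings.

Theorem 2.3 rests on two lemmas. The first concerns a logarithmic penalty with an unknown scale, of the type used by Armagan et al. (2013).

**Lemma 2.5.** Let $\mathbf B\in\mathbb C^{m\times d}$ satisfy $2\|v\|^2\le\|\mathbf Bv\|^2\le\Lambda\|v\|^2$ for all $K$-sparse $v$, where $4\Lambda s\le K<m$. Then
$$u(z)=\inf_{\lambda>0,\ \beta\in\mathbb C^d,\ \|\beta\|_0\le K}\Big\{\frac{\|z-\mathbf B\beta\|^2}{\lambda^2}+2\sum_j\log\Big(1+\frac{|\beta_j|}\lambda\Big)+4s\log\lambda\Big\}$$
is psh on $\mathbb C^m\setminus V_K(\mathbf B)$.

*Proof.* This is shown in Appendix A.3. □

The second lemma gives a polynomial that equals one on all sparse means and is very small near a given point. Its bounds do not depend on the ambient dimension $N$.

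**Lemma 2.6.** Let $\mathbf A\in\mathbb R^{N\times d}$. Suppose that $\|\mathbf Av\|^2$ is positive and varies by a factor of at most $\rho$ over $K$-sparse unit vectors, where $K\ge72\rho s$. Put
$$m=\lceil C_0K\log(ed/s)\rceil,\qquad D=3m+2,$$
with $C_0$ a large universal constant. If $z_0\in\mathbb R^N$ has distance at least $\Delta>0$ from $V_K(\mathbf A)$, then there is a real polynomial $q$ such that
$$q=1\text{ on }V_s(\mathbf A),\qquad q(z_0+z)=\sum_{j=m+1}^Dq_j(z),\qquad\|q_j\|_*\le(C/\Delta)^j.$$
Here $q_j$ is homogeneous of degree $j$, and $C$ is universal.

*Proof.* This is shown in Appendix A.4. □

Algorithm 1 outlines how these polynomials are used.

> **Algorithm 1** An exact interval for $T$
>
> (i) Split $\mathbf Y$ into two independent copies by adding and subtracting Gaussian noise (see Rasines and Young, 2023).
>
> (ii) Compute a sparse least squares estimator $\widehat\beta$ from the first copy.
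>
> (iii) For each candidate value of $T$ on a grid, obtain a polynomial from Lemma 2.6.
>
> (iv) Use the second copy to combine their unbiased estimators as in (A.5). This gives a nonnegative unbiased estimator of the constant one that is concentrated near $\mathbf x^{*T}\widehat\beta$.
>
> **return** The random interval whose inclusion function is $1-\alpha$ times a smoothed version of this estimator.

## 3 Approximately Exact Intervals for Linear Models

We now allow a coverage error $\epsilon>0$. For an integer $r\ge0$, define
$$L_r=\min\Big\{\int\varphi:\ \varphi\ge0,\ \operatorname{TV}(\varphi)\le2,\ \mathbb E\varphi(Z)=1-\alpha,\ \mathbb E\varphi(Z)H_j(Z)=0\ (1\le j\le r)\Big\}. \tag{3.1}$$
Here TV is total variation on $\mathbb R$. The first two constraints say that $\varphi$ is the inclusion function of a random interval (Lemma C.2).

**Lemma 3.1.** The minimum in (3.1) is attained. Moreover,
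$$L_0=L_1=2\Phi^{-1}(1-\alpha/2)<L_2,\qquad L_{2j}=L_{2j+1},\qquad c\sqrt{r+1}\le L_r\le C\sqrt{r+1}.$$

*Proof.* This is shown in Appendix B.1. □

Let $\mathcal L(\epsilon)$ be the infimum of $\operatorname{len}(I)/\sigma$ over prediction intervals with $\operatorname{err}(I)\le\epsilon$. Coverage is still conditional on $\mathbf X$ and $\mathbf x^*$.

**Theorem 3.2.** Let $\mathbf X$ and $\mathbf x^*$ have independent $N(0,1)$ entries. Suppose that $2n\le d\le n^{C}$ and $s=\lfloor n^\theta\rfloor$, where $0<\theta<1/2$. Put $\epsilon=(s/\sqrt n)^a$. The following hold on design events of probability tending to one.

(i) If $a$ is fixed and $r<a<r+1$, then $\mathcal L(\epsilon)\to L_r$.

(ii) For all $a\ge1$ simultaneously,
$$c\sqrt{\min(a,s)}\le\mathcal L(\epsilon)\le C\sqrt{\min(a,s\log d)}.$$

Both statements also hold for confidence intervals for $\beta_1$, with length measured in units of $\sigma/\sqrt n$.

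*Proof.* This is shown in Appendix B.2. □

Thus the best coverage error at oracle length is $(s^2/n)^{1+o(1)}$. Passing this barrier has a substantial cost. For $r\ge2$, the constraints in (3.1) imply $\mathbb E\varphi(Z)Z^2=1-\alpha$. So $L_2$ is at least twice the length of the shortest interval with $\chi_3$ probability $1-\alpha$. For $\alpha=0.05$ this gives $L_2>5$, whereas $L_1\approx3.92$.

## 4 Exact Intervals for Sparse Additive Models

The finite length in Theorem 2.3 depends on the model being a finite union of low dimensional subspaces. Consider instead $Y_i=\sum_jf_j(X_{ij})+\sigma\varepsilon_i$. Assume that at most $s\ge1$ components are nonzero, that each lies in a Hölder ball, and that each is centered under a given density.

**Proposition 4.1.** If $x_j^*\notin\{X_{1j},\dots,X_{nj}\}$ for some $j$, then every exact prediction set has infinite expected length at $f=0$.

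*Proof.* Choose a smooth centered $g$ with $g(x_j^*)=1$ that vanishes at every $X_{ij}$. For small $|t|$, the component $tg$ is admissible and gives the data the same law as $f=0$. Hence the analytic function $t\mapsto\mathbb P_0(t+\sigma\varepsilon^*\in I)$ equals $1-\alpha$ near zero, and therefore everywhere. Its integral is $\mathbb E_0|I|$. □

## 5 Discussion

The textbook guarantee survives in sparse linear models, but it is incompatible with oracle length. The practical lesson is to accept either conservative coverage or an error of about $s^2/n$.

Theorem 2.3 is an existence result. Its interval is randomized, is sometimes empty, and is not claimed to be computable in polynomial time. The upper bounds assume that $\sigma$ is known, while the lower bounds remain true when it is unknown.

Two questions are left open. One is exact coverage with unknown $\sigma$. The other is the factor $\sqrt{\log(ed/s)}$ between Theorems 2.2 and 2.3 for an individual design.

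# Appendix

## A Proofs for Exact Intervals

### A.1 Proof of Theorem 2.2

Let $\mathcal S$ index the $\lfloor s/2\rfloor$ entries of $\mathbf x^*$ largest in modulus. Relabel so that $1\in\mathcal S$ and $x_1^*\ne0$. Put
$$s'=\lceil s/2\rceil,\qquad\beta^t=t\,\mathbf x^*_{\mathcal S}/\|\mathbf x^*_{\mathcal S}\|^2.$$
Let $\mathbf B$ have columns $\mathbf X\{e_j-(x_j^*/x_1^*)e_1\}$ for $2\le j\le d$, and let $\mathcal C$ be the cone of real $s'$-sparse combinations of these columns. Every point of $\mathbf X\beta^t+\mathcal C$ equals $\mathbf X\beta$ for an $s$-sparse $\beta$ with $\mathbf x^{*T}\beta=t$.

Say that $\mathcal C$ has *order* $r$ if every polynomial of degree at most $r$ that vanishes on $\mathcal C$ vanishes on the column space of $\mathbf X$. We first show that in this case
$$\mathbb E_0|I|\ge c\sqrt r\,\omega. \tag{A.1}$$

Subtracting an independent $N(0,\tau^2)$ variable from $I$ gives an exact set $I'$ for the mean, of the same length. Fix $t$, and let $F(\nu)$ be the probability that $t\in I'$ when $\mathbf Y\sim N(\mathbf X\beta^t+\sigma\nu,\sigma^2\mathbf I)$. Then $F=1-\alpha$ on $\mathcal C$. Its homogeneous Taylor terms $F_j$, $j\ge1$, therefore vanish on $\mathcal C$. So $F_1,\dots,F_r$ vanish on the column space.

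Apply Lemma C.1 at $\nu=-\mathbf X\beta^t/\sigma$. It gives
$$\mathbb P_0(t\in I')\ge1/4\quad\text{if }|t|\le\sigma\|\mathbf x^*_{\mathcal S}\|\sqrt{r/(16\kappa n)}.$$
Integrate over $t$, as in Pratt (1961), and use $\|\mathbf x^*_{\mathcal S}\|\ge\|\mathbf x^*\|_{(s)}/\sqrt3$. This proves the part of (A.1) involving $\sigma$.

If $\tau>0$, let $F(\nu,t)$ now be the probability that $\tau(t+\varepsilon^*)\in I$ when $\mathbf Y\sim N(\sigma\nu,\sigma^2\mathbf I)$. For $1\le j\le r$ and each $t$, the polynomial $F_j(\cdot,t)$ vanishes on $\mathbf X\beta^{\tau t}/\sigma+\mathcal C$. Hence $F_j(0,t)=0$. By Lemma C.1, $F(0,t)\ge1/4$ for $|t|\le\sqrt r/4$. Since $\mathbb E_0|I|=\tau\int F(0,t)\,dt$, this completes (A.1).

It remains to check that $\mathcal C$ has order $s'$. This is an instance of a classical fact about secant varieties (see Sidman and Sullivant, 2009). If $p$ has degree at most $s'$, each monomial of $b\mapsto p(\mathbf Bb)$ involves at most $s'$ variables. So if $p$ vanishes on $\mathcal C$, it vanishes on the column space of $\mathbf B$.

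By hypothesis there is $v$ with $\mathbf Xv=0$ and $\mathbf x^{*T}v=1$. The identity $\mathbf X\beta=\mathbf X\{\beta-(\mathbf x^{*T}\beta)v\}$ then shows that $\mathbf B$ and $\mathbf X$ have the same column space. □

### A.2 Proof of Theorem 2.4

Put $\ell=\log(ed/s)$ and $N=\lceil C_1s\ell\rceil\le n$. Take $\mathbf X=\sqrt{n/N}\,\mathbf O\mathbf G$, where $\mathbf O$ has $N$ orthonormal columns and $\mathbf G$ is an $N\times d$ standard Gaussian matrix. For large $C_1$, Assumption 2.1 holds with positive probability, by Lemma C.5(d) and a union bound.

In the coordinates given by $\mathbf O$, the matrix $\mathbf B$ of Appendix A.1 has a density on $\mathbb R^{N\times(d-1)}$. By (A.1), it suffices to prove that $\mathcal C$ has order at least $cs\ell$ for almost every $\mathbf B$.

Let $h=\lfloor c_1\ell\rfloor$, with $c_1$ small. If $h=0$, the order $s'$ suffices. Otherwise, divide the $N$ coordinates into $g=\lceil s'/2\rceil$ blocks of size at most $C\ell$. Consider the nonnegative integer vectors that are supported in one block and have sum at most $h$. For small $c_1$, their number is at most
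$$g\{e(C\ell+h)/h\}^h\le ge^{\ell/2}\le d-1.$$
Let $\mathbf B_0$ contain them all as columns.

Put $r=h(s'-g+1)\ge cs\ell$, and let $\mathcal P$ be the set of nonnegative integer vectors with sum at most $r$. A point of $\mathcal P$ with block sums $r_b$ is a sum of
$$\sum_b\lceil r_b/h\rceil<g+r/h=s'+1$$
columns of $\mathbf B_0$. So each $w\in\mathcal P$ equals $\mathbf B_0b_w$ for some $s'$-sparse $b_w$.

Evaluate the monomials of degree at most $r$ at the points $\mathbf Bb_w$. The determinant of the resulting square matrix is a polynomial in $\mathbf B$. It is nonzero at $\mathbf B_0$, because $\mathcal P$ is unisolvent for this degree. Hence it is nonzero for almost every $\mathbf B$, and then $\mathcal C$ has order $r$. □

### A.3 Proof of Lemma 2.5

**Step 1: one coordinate.** Put $P(\gamma)=2\log(1+|\gamma|)$, and note that $|\gamma|^2+P(\gamma)$ is convex on $\mathbb C$. Let
$$f(w)=\min_{\gamma\in\mathbb C}\{2|w-\gamma|^2+P(\gamma)\}.$$
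This is a continuously differentiable function of $x=|w|$. For $x\le1/2$, the minimizer is zero and $xf'(x)=4x^2$. For $x>1/2$, its modulus $b$ solves $x=b+1/\{2(1+b)\}$, and
$$xf'(x)=1+\{b/(1+b)\}^2.$$
Thus $xf'(x)$ is nondecreasing, so $f$ is subharmonic.

**Step 2: a fixed support.** For $|J|\le K$, let
$$F_J(z)=\min_{\gamma\in\mathbb C^J}\Big\{\|z-\mathbf B_J\gamma\|^2+\sum_{j\in J}P(\gamma_j)\Big\}.$$
The objective is strongly convex in $\gamma$, and $F_J$ is continuous. Fix $z$, with minimizer $\gamma$, residual $r=z-\mathbf B_J\gamma$ and $g=\mathbf B_J^Hr$.

For $h\in\mathbb C^m$, let $\eta=(\mathbf B_J^H\mathbf B_J)^{-1}\mathbf B_J^Hh$. Since $\|h-\mathbf B_J\delta\|^2\ge2\|\eta-\delta\|^2$,
$$F_J(z+h)\ge\|r\|^2+2\operatorname{Re}r^Hh+\sum_{j\in J}\min_{\delta_j}\big\{2|\eta_j-\delta_j|^2-2\operatorname{Re}\bar g_j\delta_j+P(\gamma_j+\delta_j)\big\}.$$
Equality holds at $h=0$. Indeed, each expression in braces is then convex, and it has nonnegative directional derivatives at $\delta_j=0$ by the optimality of $\gamma$.

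Completing the square, the $j$th minimum equals
$$f(\gamma_j+g_j/2+\eta_j)-2\operatorname{Re}\bar g_j\eta_j-|g_j|^2/2.$$
This is psh in $h$, because $\eta$ is complex linear in $h$. So at every point, $F_J$ has a psh minorant that touches it. It follows that $F_J$ satisfies the submean inequality and is psh.

The function $(z,w)\mapsto F_J(e^wz)-4s\operatorname{Re}w$ is psh and does not depend on $\operatorname{Im}w$. It is therefore convex in $\operatorname{Re}w$. By Lemma C.5(a),
$$u_J(z)=\inf_{t\in\mathbb R}\{F_J(e^tz)-4st\}$$
is psh. Substituting $\lambda=e^{-t}$ and $\beta=\lambda\gamma$ shows that $u=\min_{|J|\le K}u_J$.

**Step 3: locally, one support suffices.** Fix $z\notin V_K(\mathbf B)$. The criterion
$$\|e^tz-\mathbf B\gamma\|^2+\sum_jP(\gamma_j)-4st$$
is coercive in $t$ and in $K$-sparse $\gamma$, locally uniformly in $z$. Let $(\gamma,t)$ be a minimizer. Put $r=e^tz-\mathbf B\gamma$ and $a_j=1/(1+|\gamma_j|)$.

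Stationarity in the nonzero coordinates gives $\mathbf B_j^Hr=a_j\gamma_j/|\gamma_j|$. Stationarity in $t$ then gives
$$\|r\|^2+\sum_j(1-a_j)=2s.$$
The set $E=\{j:|\mathbf B_j^Hr|=a_j\}$ contains the support of $\gamma$. We bound its size by a counting argument familiar from concave regularization (Zhang, 2010). For $E'\subset E$ with $|E'|\le K$,
$$2s\ge\sum_{j\in E'}\Big(\frac{a_j^2}\Lambda+1-a_j\Big)\ge\frac{|E'|}\Lambda,$$
where the last step uses $\Lambda\ge2$. Hence $|E|\le2\Lambda s\le K/2$.

Any two minimizers therefore have supports inside one set $J$ with $|J|\le K$. Let $\Pi$ be the projection onto the span of $\mathbf B_J$. The function
$$F_J(e^tz)=e^{2t}\|z-\Pi z\|^2+F_J(e^t\Pi z)$$
is strictly convex in $t$. So the two minimizers have the same $t$, and hence the same $\gamma$.

If $z_k\to z$, coercivity and uniqueness imply that the minimizers at $z_k$ converge to $(\gamma,t)$. An index in infinitely many of their supports belongs to $E$, by passing to the limit in its stationarity equation. Thus $u=u_E$ near $z$, and the lemma follows. □

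### A.4 Proof of Lemma 2.6

**Step 1: bounds on $u$.** Work first in the setting of Lemma 2.5. For $z\notin V_K=V_K(\mathbf B)$ and every $z'$,
$$u(z')\le u(z)+4s\log\Big(1+\frac{\|z'-z\|}{\operatorname{dist}(z,V_K)}\Big). \tag{A.2}$$
To see this, keep the minimizer $\beta$ at $z$, and multiply $\lambda$ by the argument of the logarithm. Neither of the first two terms of the criterion increases. In particular, $u$ is locally bounded above. By Lemma C.5(b), it has a psh extension across $V_K$.

For $z_1=\mathbf B\beta$ with $\|\beta\|_0\le s$, the choice $\lambda=\|z-z_1\|$ gives
$$u(z)\le2s\log\|z-z_1\|+O(1)\qquad(z\to z_1). \tag{A.3}$$

**Step 2: a polynomial on $\mathbb C^m$.** Let $w_0$ have distance at least one from $V_K$. Define the psh weight
$$\Psi(w)=\frac ms\{u(w_0+w)-u(w_0)\}+4m\log\|w\|.$$
By (A.2), $e^{\Psi(w)}\le(1+\|w\|)^{8m}$ everywhere, and $e^{-\Psi(w)}\le8^{4m}$ for $1/4\le\|w\|\le1/2$.

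Let $\chi$ be a smooth radial cutoff with gradient bounded by a universal constant. Take it equal to one for $\|w\|\le1/4$ and to zero for $\|w\|\ge1/2$. Lemma C.5(c) gives $v$ such that $\bar\partial v=\bar\partial\chi$ and
$$\int|v|^2e^{-\Psi}(1+\|w\|^2)^{-2}\le C^m\mathrm{vol}_m,$$
where $\mathrm{vol}_m$ is the volume of the unit ball. Then $p=\chi-v$ is entire, so $v$ is smooth.

If $w_0+w\in V_s(\mathbf B)$, then (A.3) shows that $e^{-\Psi}$ is not integrable near $w$. Hence $v(w)=0$, and so $p(w)=0$. Near the origin, $v=1-p$ is holomorphic and $e^{-\Psi}$ is at least a multiple of $\|w\|^{-4m}$. So $v$ vanishes there to order greater than $m$.

For $R\ge1$, the upper bound on $e^\Psi$ gives
$$\int_{\|w\|\le R}|p|^2\le C^m(1+R)^{8m+4}\,\mathrm{vol}_m.$$
The homogeneous terms $p_j$ are orthogonal on balls, and
$$\int_{\|w\|\le R}|p_j|^2=R^{2j+2m}\binom{m+j}j^{-1}\|p_j\|_*^2\,\mathrm{vol}_m.$$
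Letting $R\to\infty$ shows that $p_j=0$ for $j>3m+2$. Taking $R=1$ now yields
$$p=1+\sum_{j=m+1}^Dp_j,\qquad\sum_j\|p_j\|_*^2\le C^m,\qquad p=0\text{ on }V_s(\mathbf B)-w_0. \tag{A.4}$$

**Step 3: removing the ambient dimension.** By scaling $z_0$, we may assume $\Delta=2$. The hypothesis on $\mathbf A$ extends to complex sparse vectors, by separating real and imaginary parts.

Let $\mathbf W$ be an $m\times N$ matrix of independent complex Gaussian entries with variance $1/m$. Let $\mathcal E$ be the event that $\|z\|/2\le\|\mathbf Wz\|\le3\|z\|/2$ on the span of $z_0$ and any $K$ or fewer columns of $\mathbf A$. By Lemma C.5(d) and a union bound, $\mathbb P(\mathcal E)\ge1/2$.

On $\mathcal E$, a scalar multiple of $\mathbf{WA}$ satisfies Lemma 2.5 with $\Lambda=18\rho$. Also, $w_0=\mathbf Wz_0$ has distance at least one from $V_K(\mathbf{WA})$. Let $p^{\mathbf W}$ be the polynomial satisfying (A.4) with least $\sum_j\|p_j\|_*^2$. It is the least norm solution of a finite linear system with coefficients continuous in $\mathbf W$, so it is measurable. Define
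$$Q(z)=\mathbb E\{p^{\mathbf W}(\mathbf Wz)\mid\mathcal E\}=1+\sum_{j=m+1}^DQ_j(z).$$
Then $Q$ vanishes on $V_s(\mathbf A)-z_0$.

Let $g$ be homogeneous of degree $j\le D$ on $\mathbb C^N$. Given $\zeta\in\mathbb C^m$, the vector $\mathbf W^H\zeta$ is complex Gaussian with covariance $\|\zeta\|^2\mathbf I/m$. Therefore
$$\mathbb E\|g\circ\mathbf W^H\|_*^2=\|g\|_*^2\,\mathbb E\|\zeta\|^{2j}/m^j\le6^j\|g\|_*^2.$$
Since $\langle p_j\circ\mathbf W,g\rangle_*=\langle p_j,g\circ\mathbf W^H\rangle_*$, the Cauchy–Schwarz inequality gives $|\langle Q_j,g\rangle_*|\le C^m6^{j/2}\|g\|_*$. As $j>m$, we obtain $\|Q_j\|_*\le C^j$.

Finally, take $q(z_0+z)=1-Q(z)$, and replace each coefficient by its real part. This does not increase the norms. The result equals one on the real points of $V_s(\mathbf A)$, and hence on all of it. □

### A.5 Proof of Theorem 2.3

**Step 1: reduction.** Put $K=\lceil144\kappa^2s\rceil$. An exact interval for a larger value of $\tau$ gives one for a smaller value, by an independent Gaussian shift. Since $\|\mathbf x^*\|_{(2K)}\le C\|\mathbf x^*\|_{(s)}$, we may assume
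$$\tau\ge\sigma\|\mathbf x^*\|_{(2K)}/\sqrt n$$
and prove the bound $C\tau\sqrt{s\log(ed/s)}$.

Form the independent copies $\mathbf Y^\pm=\mathbf Y\pm\sigma Z$. Compute $\widehat\beta$ from $\mathbf Y^+$ as in Lemma C.3, and condition on it. It takes countably many values, so the choices below raise no measurability issue. Put
$$\mathbf A=\frac1{\sqrt2}\begin{pmatrix}\mathbf X/\sigma\\ \mathbf x^{*T}/\tau\end{pmatrix},\qquad \nu=(\mu,\nu_{n+1})=\mathbf A(\beta-\widehat\beta).$$
The variables
$$\widetilde Y=\frac{\mathbf Y^--\mathbf X\widehat\beta}{\sqrt2\,\sigma}\sim N(\mu,\mathbf I_n),\qquad \widetilde T=\frac{T-\mathbf x^{*T}\widehat\beta}{\sqrt2\,\tau}\sim N(\nu_{n+1},1/2)$$
are independent.

The matrix $\mathbf A$ satisfies Lemma 2.6 with $\rho=2\kappa^2$. Every point $(w,t)$ of $V_{2K}(\mathbf A)$ has $|t|\le\sqrt\kappa\|w\|$. Hence $\mathbf A\widehat\beta+le_{n+1}$ has distance at least $|l|/\sqrt{1+\kappa}$ from $V_K(\mathbf A)$.

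For each integer $l\ne0$, Lemma 2.6 thus gives a real polynomial $q_l$ such that $q_l(\nu)=1$ for every $s$-sparse $\beta$, and
$$q_l(le_{n+1}+z)=\sum_{j=m+1}^Dq_{lj}(z),\qquad\|q_{lj}\|_*\le(C/|l|)^j.$$
Here $m\asymp s\log(ed/s)$ and $m\ge5$. Put $q_0=1$. Let $\widehat q_l$ and $M_l$ be the unbiased estimator and the majorant associated with $q_l$ in Lemma C.4.

**Step 2: an unbiased estimator of one.** Let $f_l=(1+|l|)^{-2}$ and $\delta=e^{-C_2D}$, with $C_2$ large. Define
$$R(y)=\sup\{|l|:l=0\text{ or }M_l(y,l)>\delta f_l\},\qquad w_l(y)=\begin{cases}1,&|l|\le R(y),\\ f_l,&|l|>R(y).\end{cases}$$
For a fresh standard normal vector $(Z,Z_0)\in\mathbb R^n\times\mathbb R$, write $l=\lfloor t+Z_0\rfloor$. Set $\phi=\phi_1+\phi_2$, where
$$\phi_1(y,t)=\mathbb E\,w_l(y+Z),\qquad \phi_2(y,t)=\mathbb E\big[\{1-w_l(y+Z)\}\,\widehat q_l(y-Z,t-Z_0)\big]. \tag{A.5}$$

We bound $\phi_2$ uniformly in $y$. If $w_l(y+Z)<1$, then $M_l(y+Z,l)\le\delta f_l$. In that case Lemma C.4 gives
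$$|\widehat q_l(y-Z,t-Z_0)|\le\delta f_l\,\frac{M_l(y-Z,l)}{M_l(y+Z,l)}\,e^{\sqrt D(1+2|Z_0|)}.$$
Given $Z_0$, the logarithm of the ratio is an odd, $2\sqrt D$-Lipschitz function of $Z$. By Lemma C.5(d), the ratio has expectation at most $e^{2D}$.

Also, $f_l(1+|t|)^2$ lies between $(2+|Z_0|)^{-2}$ and $(2+|Z_0|)^2$. Consequently,
$$|\phi_2(y,t)|\le\delta e^{CD}(1+|t|)^{-2},\qquad\phi_1(y,t)\ge c(1+|t|)^{-2}.$$
For large $C_2$, it follows that for every $y$,
$$\phi(y,\cdot)\ge0,\qquad\int|\phi_2(y,t)|\,dt\le\alpha. \tag{A.6}$$

If $U\sim N(\nu,\mathbf I_{n+1})$, then $U+(Z,Z_0)$ and $U-(Z,Z_0)$ are independent $N(\nu,2\mathbf I)$ vectors. The first determines $l$ and $w_l$. The bound above justifies conditioning on it, and so
$$\mathbb E\phi(U)=\mathbb E\{w_l+(1-w_l)q_l(\nu)\}=1. \tag{A.7}$$

**Step 3: the interval.** Define
$$\psi(y,t)=(1-\alpha)\,\mathbb E\phi(y,t+Z_0/\sqrt2).$$
By (A.7), $\mathbb E\psi(\widetilde Y,\widetilde T)=1-\alpha$ for every $s$-sparse $\beta$.

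The sequence $l\mapsto w_l(y)$ is unimodal with values in $[0,1]$, so $\operatorname{TV}\{\phi_1(y,\cdot)\}\le2$. The $N(0,1/2)$ density has total variation less than two. Hence (A.6) gives
$$\operatorname{TV}\{\psi(y,\cdot)\}\le(1-\alpha)(2+2\alpha)\le2.$$
Step 4 shows that $\psi(\widetilde Y,\cdot)$ is integrable almost surely. Lemma C.2 then gives a random interval for $\widetilde T$ with this inclusion function. Transforming it back to the scale of $T$ gives an exact interval $I$.

**Step 4: the length.** With $Y'\sim N(\mu,2\mathbf I_n)$, equations (A.5) and (A.6) give
$$\mathbb E(|I|\mid\widehat\beta)\le\sqrt2\,\tau\{2\mathbb ER(Y')+4\}. \tag{A.8}$$
By the Lipschitz property and the second moment identity in Lemma C.4,
$$\mathbb EM_l(Y',l)^2\le e^{3D}\,\mathbb EM_l(Y',l+\sqrt2Z_0)^2=e^{3D}\,\mathbb E\big|q_l\{(\mu,l)+\sqrt3\zeta\}\big|^2.$$
Apply the last assertion of that lemma to each $q_{lj}$. With $b=C(\|\mu\|+\sqrt m)$ and $C$ large, we obtain
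$$\mathbb EM_l(Y',l)\le(b/|l|)^m\qquad(|l|\ge b).$$
Put $L=\lceil C_3b\rceil$, with $C_3$ large in terms of $C_2$. Markov's inequality yields
$$\mathbb ER(Y')\le L+\sum_{|l|>L}\frac{4|l|^3}\delta\Big(\frac b{|l|}\Big)^m\le L+\frac{8L^4}{\delta C_3^m}\le L+L^4e^{-m}.$$
Now average over $\widehat\beta$. Lemma C.3 gives $\mathbb E\|\mu\|^4\le Cm^2$, so (A.8) gives $\mathbb E_\beta|I|\le C\tau\sqrt m$. □

## B Proofs for Approximately Exact Intervals

### B.1 Proof of Lemma 3.1

We first construct a feasible function. Put $h_j=H_j/\sqrt{j!}$. The inequality $|w|^j/\sqrt{j!}\le20^{j/2}e^{|w|^2/40}$ gives
$$|h_j(t)|\le2\cdot20^{j/2}e^{t^2/40}.$$
Let $R=C\sqrt{r+1}$, with $C$ large. For $i,j\le r$, the number $\mathbb E\{h_i(Z)h_j(Z);|Z|\le R\}$ is then within $e^{-R^2/3}$ of $\mathbf 1\{i=j\}$.

Inverting this Gram matrix gives a polynomial $p$ of degree at most $r$ with
$$\mathbb E\{p(Z)h_j(Z);|Z|\le R\}=\mathbf 1\{j=0\},\qquad0\le j\le r.$$
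Since $h_j'=\sqrt j\,h_{j-1}$, it satisfies $|p-1|+|p'|\le e^{-R^2/4}$ on $[-R,R]$. Thus $(1-\alpha)p\mathbf 1_{[-R,R]}$ is feasible, and $L_r\le2R$.

Helly's selection theorem, dominated convergence and Fatou's lemma show that the minimum is attained. For a minimizer $\varphi$, Lemma C.1 gives $\mathbb E\varphi(t+Z)\ge1/4$ when $|t|\le\sqrt{r+1}/4$. Integrating over $t$ proves the lower bound.

Symmetrizing $\varphi$ shows that $L_{2j}=L_{2j+1}$. By the Neyman–Pearson lemma, the indicator of the central normal interval is the essentially unique minimizer for $r=0$. It has $\mathbb E\varphi(Z)H_2(Z)<0$, so $L_2>L_0$. □

### B.2 Proof of Theorem 3.2

Take $\sigma=1$. Let $\mathbf A$ be $\mathbf X$ with the row $\mathbf x^{*T}$ appended, and put $\mathbf e=e_{n+1}$. Standard Gaussian bounds give, with probability tending to one,
$$\max_{i,j}\big|(\mathbf A^T\mathbf A/n-\mathbf I)_{ij}\big|\le C\sqrt{\log d/n},\qquad\|\mathbf x^*\|_\infty\le C\sqrt{\log d},\qquad\|\mathbf A\|_{\rm op}\le C\sqrt d. \tag{B.1}$$
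Since $s\sqrt{\log d/n}\to0$, Assumption 2.1 then holds with $\kappa=2$.

For any given integer $d'\in[d-s,d]$, let $\gamma$ be the least norm solution of $\mathbf A\gamma=\mathbf e$ supported on the first $d'$ coordinates. Its direction in $\mathbb R^{d'}$ is uniform, by rotation invariance. Together with Lemma C.5(d), this gives
$$\|\gamma\|\le C/\sqrt d,\qquad\|\gamma\|_\infty\le(\log n)/d' \tag{B.2}$$
with probability tending to one. We work on these events.

**Upper bounds.** Let $\varphi$ attain $L_r$. Draw an interval with inclusion function $\varphi$, and shift it by $\mathbf x^{*T}\widehat\beta$, with $\widehat\beta$ from Lemma C.3.

The first $r$ derivatives of $t\mapsto\mathbb E\varphi(t+Z)$ vanish at zero, and the next is bounded by $\sqrt{(r+1)!}$. Hence, for $r+1\le3s\log d$,
$$\operatorname{err}(I)\le\sup_\beta\mathbb E|\mathbf x^{*T}(\widehat\beta-\beta)|^{r+1}\le(Cs\log d/\sqrt n)^{r+1}.$$
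This proves the upper bound in (i). Taking $r+1=\lceil2a\rceil$ proves it in (ii) when $a\le s\log d$. For larger $a$, use Theorem 2.3.

**Lower bound in (i).** Let $\psi$ be the inclusion function of an interval with $\operatorname{err}(I)\le\epsilon$. Put
$$F(\nu)=\mathbb E\psi(\nu+Z),\qquad\varphi_n(t)=\mathbb E_0\psi(\mathbf Y,t).$$
Then $\operatorname{TV}(\varphi_n)\le2$ and $\int\varphi_n\le\operatorname{len}(I)$. Moreover, $\partial_{\mathbf e}^jF(0)=\mathbb E\varphi_n(Z)H_j(Z)$, and $F(0)\to1-\alpha$. By Helly's theorem and Fatou's lemma, it suffices to prove
$$\partial_{\mathbf e}^jF(0)\to0\qquad(1\le j\le r). \tag{B.3}$$

Assume $r\ge1$. Put $k=\lfloor s/r\rfloor$ and $d'=k\lfloor d/k\rfloor$. Divide the first $d'$ indices into $k$ equal blocks, and define
$$b_i=\frac{d'\gamma_i}{\log n}\cdot\frac{\mathbf A_i}{\sqrt n}.$$
Choose one index uniformly and independently from each block, and let $\xi$ be the sum of the chosen vectors $b_i$. Then
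$$\mathbb E\xi=b\,\mathbf e,\qquad b=k/(\sqrt n\log n).$$

Let $\xi'$ be an independent copy. By (B.1) and (B.2), $|b_i^T\xi'|\le3$ for every $i$, and so $\|\xi'\|^2\le3k$. Independence of the blocks gives, for real $|x|\le r^2$,
$$\log\mathbb E(e^{x\xi^T\xi'}\mid\xi')\le|x|\,b\,|\xi'_{n+1}|+C_r\frac k{d'}\sum_i(b_i^T\xi')^2\le C_r\frac{k^2}n=o(1). \tag{B.4}$$

For independent copies $\xi_1,\dots,\xi_j$ of $\xi$, put $\nu=\sum_i\eta_i\xi_i$ and $g(\eta)=\mathbb EF(\nu)-(1-\alpha)$. For real $\eta$, the vector $\nu$ combines at most $s$ columns, so $|g(\eta)|\le\epsilon$.

The formula $F(\nu)=\mathbb E\{\psi(Z)e^{\nu^TZ-\nu^T\nu/2}\}$ extends $g$ to an entire function. With $\nu'$ an independent copy of $\nu$, the Cauchy–Schwarz inequality gives
$$|g(\eta)+1-\alpha|^2\le\mathbb E\exp(\nu^T\overline{\nu'}).$$
By Hölder's inequality and (B.4), $g$ is bounded on the complex unit polydisc, uniformly in $n$.

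Fix an integer $Q>r$. On the real cube $\max_i|\eta_i|\le\epsilon^{1/Q}$, the Taylor polynomial of $g$ of degree $Q-1$ is therefore $O(\epsilon)$. By equivalence of norms on polynomials of fixed degree, its coefficient of $\eta_1\cdots\eta_j$ is $O(\epsilon^{1-j/Q})$. By independence, that coefficient equals $b^j\partial_{\mathbf e}^jF(0)$. Since $a>r$, a sufficiently large $Q$ proves (B.3).

**Lower bound in (ii).** Let $v$ be a real unit vector in $V_s(\mathbf A)$. The function $t\mapsto F(tv)-(1-\alpha)$ is bounded by $\epsilon$, and its derivative of order $2j$ is bounded by $\sqrt{(2j)!}$. Lemma C.5(e) gives
$$|\partial_v^jF(0)|\le2\sqrt\epsilon\,(2j)^{j/2}.$$
For $j\le s$, polarization gives the same bound, multiplied by $j^j/j!$, for mixed derivatives along any $j$ normalized columns.

Now $\mathbf e=\sum_i\gamma_i\mathbf A_i$ and $\sum_i|\gamma_i|\|\mathbf A_i\|\le C\sqrt n$. Hence $|\partial_{\mathbf e}^jF(0)|\le\sqrt\epsilon\,n^j$ for $1\le j\le s$ and large $n$.

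Take $r=\min\{s,\lfloor(1-2\theta)a/8\rfloor\}$. For $|t|\le\sqrt{r+1}/4$, the Taylor terms of $F(t\mathbf e)$ of orders $1,\dots,r$ have total modulus at most $\epsilon^{1/4}e^{\sqrt a}$. This is $o(1)$ uniformly in $a\ge1$. Lemma C.1 now gives $F(t\mathbf e)\ge1/5$ on this range. Integrating over $t$ proves the bound.

**One coefficient.** Rotate the observations so that the first column $\mathbf X_1$ lies along the last coordinate axis. The other columns remain standard Gaussian. The first $n-1$ responses $\mathbf Y'$ follow a linear model in $\beta_{-1}$. The last response is
$$U=\vartheta+T,\qquad\vartheta=\|\mathbf X_1\|\beta_1,$$
where $T$ is a future response in that model. A prediction interval $I(\mathbf Y')$ gives the confidence interval $U-I(\mathbf Y')$ for $\vartheta$. Since $\|\mathbf X_1\|/\sqrt n\to1$, the upper bounds follow.

Conversely, let $I(U,\mathbf Y')$ be an interval for $\vartheta$ with error at most $\epsilon$. Draw $U'$ uniformly from $[-M,M]$, and report $U'-I(U',\mathbf Y')$ for $T$. As $M\to\infty$, the law of $(U'-T,T,\mathbf Y')$ approaches in total variation the law with an independent uniform first coordinate. So coverage at each $(s-1)$-sparse $\beta_{-1}$ is within $\epsilon+o(1)$ of $1-\alpha$.

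Integrating the length bound over $|\vartheta|\le M+\sqrt M$ shows that the expected length at $\beta_{-1}=0$ is at most $\{1+o(1)\}\operatorname{len}(I)$. Take a weak-* limit of the inclusion functions, and apply Helly's theorem to their averages over $\mathbf Y'$ at $\beta_{-1}=0$. The limit has all the properties of $\psi$ and $\varphi_n$ used above. The lower bounds therefore apply with $(n-1,d-1,s-1)$ in place of $(n,d,s)$. □

## C Supplementary Lemmas

**Lemma C.1.** Let $0\le\psi\le1$ and $F(\nu)=\mathbb E\psi(\nu+Z)$, with homogeneous Taylor terms $F_j$ at zero. If $\|\nu\|\le\sqrt{r+1}/4$, then $|F(\nu)-\sum_{j\le r}F_j(\nu)|\le1/4$.

*Proof.* We have $F_j(\nu)=\|\nu\|^j\,\mathbb E\{\psi(Z)H_j(\nu^TZ/\|\nu\|)\}/j!$, and $\operatorname{Var}\psi(Z)\le1/4$. By Bessel's inequality, the squared remainder is at most
$$\frac14\sum_{j>r}\frac{\|\nu\|^{2j}}{j!}\le\frac14\sum_{j\ge1}\Big(\frac e{16}\Big)^j\le\frac1{16}.\qquad□$$

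**Lemma C.2.** An integrable $\varphi\ge0$ is the inclusion function of a random interval if and only if $\operatorname{TV}(\varphi)\le2$.

*Proof.* Necessity follows by averaging indicators. For sufficiency, write $\varphi=G_+-G_-$, where $G_\pm(t)$ are the positive and negative variations on $(-\infty,t]$. Both are nondecreasing with values in $[0,1]$. If $U$ is uniform on $[0,1]$, the interval $\{t:G_-(t)<U\le G_+(t)\}$ contains $t$ with probability $\varphi(t)$. □

**Lemma C.3.** In model (2.1) there is an $s$-sparse estimator $\widehat\beta$, taking countably many values, such that for all $p\ge1$,
$$\{\mathbb E\|\mathbf X(\widehat\beta-\beta)\|^p\}^{1/p}\le C\sigma\sqrt{s\log(ed/s)+p}.$$

*Proof.* Least squares over $s$-sparse vectors has error at most $2\sigma\max_{|J|\le2s}\|\Pi_J\varepsilon\|$, where $\Pi_J$ projects onto the columns in $J$. Gaussian concentration and a union bound give the moment estimate. Round the nonzero coordinates to rationals, changing the fit by at most $\sigma$. □

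**Lemma C.4.** For a nonzero polynomial $q$ of degree at most $D$, put
$$\widehat q(z)=\mathbb Eq(z+i\sqrt2Z),\qquad M(z)=\{\mathbb E|\widehat q(z+\zeta)|^2\}^{1/2}.$$
Then, for complex $z$,
$$\mathbb E\widehat q(z+\sqrt2Z)=q(z),\qquad\mathbb E|\widehat q(z+\sqrt2Z)|^2=\mathbb E|q(z+\sqrt2\zeta)|^2.$$
Moreover, $|\widehat q|\le M$, and $\log M$ is $\sqrt D$-Lipschitz. If $q$ is homogeneous of degree $j$, then
$$\{\mathbb E|q(z+\sqrt3\zeta)|^2\}^{1/2}\le(\|z\|+\sqrt{3j})^j\|q\|_*.$$

*Proof.* Write $q(z+w)=\sum_kc_kw^k$ in multi-index notation. Then $\widehat q(z+\sqrt2Z)=\sum_kc_k2^{|k|/2}H_k(Z)$. Both $\{H_k(Z)\}$ and $\{\zeta^k\}$ are orthogonal systems with squared norms $k!$. This proves the two identities and the bound $|\widehat q|\le M$.

The same expansion and unitary invariance give $\mathbb E|\partial_vp(\zeta)|^2\le D\,\mathbb E|p(\zeta)|^2$ for unit $v$ and $\deg p\le D$. Hence $|\partial_vM|\le\sqrt D\,M$.

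Finally, the part of $w\mapsto q(z+w)$ of degree $i$ has $\|\cdot\|_*$ norm at most $\binom ji\|z\|^{j-i}\|q\|_*$. Multiply by $(3^ii!)^{1/2}\le(3j)^{i/2}$, and sum over $i$. □

**Lemma C.5** (Known results).

(a) (Kiselman, 1978.) If $G(z,w)$ is psh on $\mathbb C^m\times\mathbb C$ and does not depend on $\operatorname{Im}w$, then $\inf_wG(z,w)$ is psh or identically $-\infty$.

(b) (Klimek, 1991, Section 2.9.) Suppose that a function is psh outside a finite union of proper complex subspaces, and is locally bounded above near that union. Then it has a psh extension.

(c) (Hörmander, 1990, Theorem 4.4.2.) Let $\Psi$ be psh on $\mathbb C^m$, and let $g$ be a $\bar\partial$-closed $(0,1)$-form with $\int|g|^2e^{-\Psi}<\infty$. Then $\bar\partial v=g$ has a locally square integrable solution with
$$\int|v|^2e^{-\Psi}(1+\|w\|^2)^{-2}\le\int|g|^2e^{-\Psi}.$$

(d) (Boucheron et al., 2013; Vershynin, 2018.) If $h$ is $L$-Lipschitz, then $\mathbb Ee^{h(Z)-\mathbb Eh(Z)}\le e^{L^2/2}$. The singular values of an $m\times k$ standard real or complex Gaussian matrix, $k\le m$, lie within $C(\sqrt k+t)$ of $\sqrt m$ with probability at least $1-2e^{-t^2/2}$. In the real case one may take $C=1$.

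(e) (Kolmogorov, 1949.) For smooth $g$ on $\mathbb R$, $\|g^{(j)}\|_\infty\le2\|g\|_\infty^{1/2}\|g^{(2j)}\|_\infty^{1/2}$.
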